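\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}
\title[Purely imaginary eigenvalues]{Purely imaginary eigenvalues of non-Hermitian perturbations of chiral Gaussian $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the purely imaginary eigenvalues of the rank one non-Hermitian perturbation of the chiral Gaussian $\beta$-ensemble with block sizes $m,n$, for any fixed $\beta>0$. Up to an error with uniformly bounded moments, their number equals the number of zeros of a stationary Gaussian process on an explicit interval. At the critical strength of the perturbation and for fixed $n-m$, it is asymptotically normal with mean $\frac1{3\pi}\log m+O(1)$, and if $m\le n$ it vanishes with probability $m^{-1/8+o(1)}$. We also count the exceptional points on the imaginary axis.
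\end{abstract}
\maketitle

\section{Introduction}

Take an $m\times n$ matrix $X$ of independent real, complex or quaternionic centered Gaussian entries ($\beta=1,2,4$), normalized by $\E|X_{11}|^2=\beta$. For $l>0$ consider
\begin{equation}\label{model}
\begin{pmatrix} il\,e_1e_1^* & X\\ X^*&0\end{pmatrix}.
\end{equation}
Alpan and Kozhan \cite{AK} reduced \eqref{model} to a Jacobi matrix $\calJ_{il}$, which makes sense for every $\beta>0$, and found the joint law of its eigenvalues. The eigenvalues lie in the upper half-plane and are symmetric about the imaginary axis. Their law therefore splits into sectors, labelled by the number $L$ of purely imaginary eigenvalues.

We ask which sectors carry the mass. The question has a mechanical meaning. The non-zero eigenvalues $z$ of \eqref{model} correspond to the modes $u(t)=e^{izt}u_0$ of
$$\ddot u+l\,e_1e_1^*\dot u+XX^*u=0,$$
a random system of oscillators with one damper. So $L$ is the number of overdamped modes.

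Put
\begin{equation}\label{param}
\nu=|n-m|,\qquad \kappa=\frac{l}{\sqrt{\beta m}},\qquad \delta=\kappa-\frac1\kappa,\qquad
T=2\log_+\frac1{(1+\nu)(|\delta|+m^{-1/3})}.
\end{equation}
The main results are Theorems \ref{th:main} and \ref{th:none}. The first couples $L$ with the number of zeros, on an interval of length $T$, of the stationary Gaussian process with correlation function $\sech(t/2)$. For fixed $\beta$, every moment of the difference is bounded uniformly in $m,n,l$. In particular,
$$\E L=\frac{T}{2\pi}+O(1),\qquad \operatorname{Var}L=\frac1\pi\Big(1-\frac2\pi\Big)T+O(1+\sqrt T),$$
and $L$ is asymptotically normal as $T\to\infty$. Thus $\E L$ diverges exactly when $m\to\infty$, $l/\sqrt{\beta m}\to1$, and both $\nu m^{-1/3}$ and $\nu\delta$ tend to $0$. Theorem \ref{th:none} states that
$$\Prob(L=0)=e^{-(3/16+o(1))T}\quad\text{as }T\to\infty,\qquad\text{provided } m\le n \text{ and } \delta\le m^{-1/3}.$$

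As $l$ runs through $(0,\infty)$, pairs of eigenvalues enter and leave the imaginary axis at exceptional points. Theorem \ref{th:main} also treats the total number $\calE$ of these. For fixed $\nu$, and with $L$ taken at $l=\sqrt{\beta m}$, we get
$$\E L=\frac{\log m}{3\pi}+O(1),\qquad \E\,\calE=\frac{\log m}{\sqrt3\,\pi}+O(1),\qquad \Prob(L=0)=m^{-1/8+o(1)},$$
the last for $m\le n$. The constants $\frac1{3\pi}$, $\frac1{\sqrt3\pi}$, $\frac18$ do not depend on $\beta$. When $\nu$ is of order $m^{1/3}$ and $\delta=O(m^{-1/3})$ the logarithmic growth stops, and Theorem \ref{th:window} gives the limit law of $L$.

We do not use the joint density from \cite{AK}, only the Jacobi model and its spectral measure. We express $L$ and $\calE$ through a continued fraction (Section \ref{s:model}), prove a local law for it (Section \ref{s:local}), and linearize it in the Jacobi parameters (Section \ref{s:gauss}). The zeros are then compared one logarithmic scale at a time (Section \ref{s:blocks}).

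The closest earlier work we know is that of Mi, Pikulin, Marciani and Beenakker \cite{MPMB} on purely imaginary scattering poles in the superconducting class D. By a physical argument they map these poles to real eigenvalues of truncated orthogonal matrices. For one perfectly coupled channel their formula gives the density $1/(2\pi y)$ in the decay rate $y$, which agrees with the density found here. They remark that the resulting logarithmic divergence is cut off by the matrix size. For the model \eqref{model}, the laws of $L$ and $\calE$ appear not to have been studied for any $\beta$.

Real eigenvalues of truncated Haar orthogonal matrices are accessible through Pfaffian formulas \cite{KSZ,For,GP}, and so are real zeros of the Gaussian power series \cite{MS}. The exponent $3/16$ was found in this way by Poplavskyi and Schehr \cite{PS} and proved in \cite{FTZ}. We use these results only for the limiting Gaussian process. Truncations for general $\beta$ were introduced in \cite{KK}. Their scaling limits are studied in \cite{LV,LLN}, and \cite{LLN} finds a $\beta$-independent Gaussian analytic function in the circular case.

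The scale $m^{-1/3}$ in \eqref{param} is the one on which an outlier emerges for non-Hermitian perturbations of Wigner and GUE matrices \cite{DE,FKP}.

Three of our tools are borrowed. Bounding high moments by loop equations follows \cite{BMP}. Comparing zeros locally with Jensen's formula is standard for random polynomials, see \cite{NV}. Reducing the absence of zeros to a Gaussian persistence problem goes back to \cite{DPSZ}.

\section{The Jacobi matrix model}\label{s:model}

\subsection{Notation}
Let $d=n-m$ and $p=\min(m,n)$. Set $N=2m$ if $m\le n$, and $N=2n+1$ otherwise. The ensemble chG$\beta$E$(m,n)$ is the $N\times N$ Jacobi matrix $\calJ$ with zero diagonal and independent off-diagonal entries
$$a_{2j-1}\sim\chi_{\beta(n-j+1)},\qquad a_{2j}\sim\chi_{\beta(m-j)}.$$
Put $\calJ_{il}=\calJ+il\,e_1e_1^*$. For $\beta=1,2,4$ it carries the non-zero spectrum of \eqref{model} \cite[Proposition 2.2]{AK}.

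Eigenvalues and zeros are counted with multiplicity. We let $\calE$ be the number of pairs $(l,z)$, $l>0$, such that $z$ is a multiple purely imaginary eigenvalue of $\calJ_{il}$. A pair of algebraic multiplicity $k$ is counted $k-1$ times.

We write $\|\cdot\|_q$ for the $L^q(\Prob)$ norm, and $O_q(x)$ for a random variable whose norm is $\lesssim x$. Implied constants depend only on $\beta$ and $q$. In the proofs we assume that $p$ is large in terms of $\beta$ and $q$. Nothing is lost, since $L$, $\calE$ and $T$ are bounded when $p$ is.

\subsection{The secular function}
For $\Re\eta>0$ let $y=\eta/m$, $A_k=a_k^2/(\beta m)$, and
\begin{equation}\label{cf}
G_N=\frac1y,\qquad \frac1{G_k}=y+A_kG_{k+1},\qquad G(\eta)=G_1 .
\end{equation}
At $z=i\sqrt{\beta/m}\,\eta$, the rank one determinant formula gives $\det(z-\calJ_{il})=\det(z-\calJ)\,(1-\kappa G(\eta))$. Set
$$U=\frac1G-G,\qquad F_0(t)=U(e^t)-\delta,\qquad F_1=F_0'.$$
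The map $x\mapsto 1/x-x$ has negative derivative on $(0,\infty)$ and sends $1/\kappa$ to $\delta$. Hence \emph{$L$ and $\calE$ are the numbers of real zeros of $F_0$ and $F_1$}. Both are at most $2N$.

By \cite[Theorem 4.1]{AK}, after rescaling,
\begin{equation}\label{spec}
G(\eta)=m\sum_{j=1}^m w_jf_j(\eta),\qquad f_j(\eta)=\frac{\eta}{s_j^2+\eta^2}.
\end{equation}
Here $w$ is Dirichlet$(\beta/2,\dots,\beta/2)$ and independent of $s$, and $s_j=0$ for $j>p$. The points $s_1,\dots,s_p>0$ have density proportional to
\begin{equation}\label{dens}
\prod_j s_j^{\beta(\nu+1)-1}e^{-\beta s_j^2/2m}\prod_{j<k}|s_j^2-s_k^2|^\beta .
\end{equation}

\subsection{Two bounds near the origin}

\begin{lemma}\label{l:crude}
Let $\eta_0>0$ and $k=\#\{j\le p:s_j\le2\eta_0\}$. Then $G'$ has at most $6(k+1)^2$ zeros in $(0,\eta_0]$.
\end{lemma}
\begin{proof}
With $\tau=\eta^2$ we have $G'=\sum_x c_x(x-\tau)(x+\tau)^{-2}$, where $c_x>0$ and $x$ runs over the distinct values of $s_j^2$. Choose an interval $(a,b)\subset[\eta_0^2,4\eta_0^2]$ of length $3\eta_0^2/(k+1)$ containing no such value. Let $\Pi(\tau)=\prod_{x'\le a}(x'+\tau)^2$, a product over at most $k+1$ values $x'$.

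Differentiate $\Pi G'$ in $\tau$ exactly $r=6(k+1)^2$ times. The terms with $x\le a$ are polynomials of degree at most $2k+1$ and disappear. By partial fractions, a term with $x\ge b$ becomes
$$\frac{(-1)^r r!\,c_x\Pi(-x)}{(x+\tau)^{r+1}}\Big(\frac{2(r+1)x}{x+\tau}-1-4\sum_{x'\le a}\frac{x}{x-x'}\Big).$$
For $0<\tau\le\eta_0^2$ the bracket is at least $r-\frac{16}3(k+1)^2>0$. Rolle's theorem gives the claim. If there is no $x\ge b$, then $\Pi G'$ is a non-zero polynomial of degree less than $r$.
\end{proof}

\begin{lemma}\label{l:chi}
If $m\le n$, there is $Q\sim\chi^2_{\beta(\nu+1)}$ such that $G(\eta)\le\beta\eta/Q$ for all $\eta>0$.
\end{lemma}
\begin{proof}
Let $Q_j=\lim_{y\downarrow0}\beta my/G_{2j-1}$. By \eqref{cf}, $Q_m=a_{2m-1}^2$ and $Q_j=a_{2j-1}^2Q_{j+1}/(Q_{j+1}+a_{2j}^2)$. The beta--gamma algebra gives $Q_j\sim\chi^2_{\beta(\nu+1)}$ by downward induction. Take $Q=Q_1$, and note that $G(\eta)/\eta$ decreases by \eqref{spec}.
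\end{proof}

\section{A local law}\label{s:local}

The sector $\Sigma=\{\eta\ne0:|\arg\eta|\le\pi/4\}$ is closed under addition and inversion. So for $\eta\in\Sigma$ it contains all $f_j$ and $G_k$. Define
$$\theta=\frac\eta m+\frac d\eta,\qquad \vartheta=\frac\eta m+\frac\nu\eta,\qquad r=\frac{2p/m}{\vartheta+\sqrt{\vartheta^2+4p/m}},\qquad g=r+\frac{m-p}\eta .$$
Then $\vartheta,r,g\in\Sigma$, and
\begin{equation}\label{quad}
r^2+\vartheta r=p/m,\qquad 1/g-g=\theta .
\end{equation}
The moduli of $\vartheta,r,g$ at $\eta\in\Sigma$ are comparable to their values at $|\eta|$.

For $\eta>0$ put $h(\eta)=\eta r(\eta)$. This function increases from $0$ to $p$, and solves
\begin{equation}\label{h}
h(h+\nu)=\eta^2(p-h)/m .
\end{equation}
It follows that $d\log h/d\log\eta\le2$ everywhere, and that $d\log h/d\log\eta\ge2/3$ while $h\le p/2$. Since $\nu/m\le\vartheta^2/4$, \eqref{quad} also gives
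\begin{equation}\label{heta}
h(\eta)\le\eta,\qquad\text{and}\qquad h(\eta)\ge\eta/2\ \text{ if }\vartheta(\eta)\le1 .
\end{equation}

\begin{proposition}\label{p:local}
Let $\eta\in\Sigma$ with $h=h(|\eta|)\ge1$, and let $R=\sum_{j\le p}f_j(\eta)$. Then
$$\|R-r\|_q\lesssim|\eta|^{-1},\qquad \|G/g-1\|_q\lesssim h^{-1/2}.$$
\end{proposition}
\begin{proof}
Integrate by parts in \eqref{dens} along the vector field $b_j=s_j/(s_j^2+\eta^2)$. There are no boundary terms. For smooth $\Phi$, bounded together with its gradient, we obtain
$$\E\Big[\Phi\Big(\beta\big(R^2+\vartheta R-\tfrac pm\big)+(\beta-2)\sum b_j^2\Big)\Big]+\E\sum b_j\partial_j\Phi=0 .$$
In $\Sigma$ we have $|s^2+\eta^2|\asymp s^2+|\eta|^2$ and $\Re f_j\asymp|f_j|$. Therefore
$$\sum|b_j|^2\lesssim\frac{\Re R}{|\eta|},\qquad \sum|b_j\partial_jR|\lesssim\frac{\Re R}{|\eta|^2}.$$
Write $\Delta=R-r$, so that $R^2+\vartheta R-p/m=\Delta\,(R+r+\vartheta)$. Choose $\Phi=\Delta^{k-1}\bar\Delta^k$ and take real parts. With $Y=|\eta\Delta|$ this gives
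$$\E\big[Y^{2k}\Re(R+r)\big]\le C\,\E\big[(Y^{2k-1}+Y^{2k-2})\Re R\big]\le\E\big[(Y^{2k}+C'1_{Y\le C'})\Re R\big].$$
Hence $\E Y^{2k}\cdot\Re r\le C'(\Re r+C'/|\eta|)$. Since $\Re r\gtrsim h/|\eta|$, the first bound follows.

Next write $mw_j=\gamma_j/\bar\gamma$, with i.i.d.\ gamma variables $\gamma_j$ of mean one and $\bar\gamma=\frac1m\sum\gamma_j$. Put $R_0=\sum_{j\le m}f_j=g+\Delta$. Then
$$\bar\gamma\,(G-R_0)=\sum(\gamma_j-1)f_j-(\bar\gamma-1)R_0 .$$
Here $\bar\gamma$ is independent of $(w,s)$ and $\|\bar\gamma\|_q\ge1$. Also $\sum|f_j|^2\lesssim|R_0/\eta|$, and $|\eta g|\gtrsim h$, so that $\|R_0\|_q\lesssim|g|$. The Marcinkiewicz--Zygmund inequality, applied conditionally on $s$, yields
$$\|G-g\|_q\lesssim|g/\eta|^{1/2}+|g|m^{-1/2}+|\eta|^{-1}\lesssim|g|h^{-1/2}.\qedhere$$
\end{proof}

The number $k$ in Lemma \ref{l:crude} is at most $5\eta_0R(\eta_0)$. Together with Rolle's theorem, this shows that for $h(e^t)\ge1$ and $i=0,1$,
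\begin{equation}\label{crude}
\big\|\#\{\text{zeros of }F_i\text{ in }(-\infty,t]\}\big\|_q\lesssim h(e^t)^2 .
\end{equation}

\section{Gaussian approximation}\label{s:gauss}

For a standard Brownian motion $B$, let $W(\eta)=\int_0^\infty e^{-\eta u}\,dB(u)$.

\begin{proposition}\label{p:gauss}
There is an absolute constant $c_0>0$, and for each $m,n$ a coupling of $\calJ$ with $B$, with the following property. If $\eta\in\Sigma$, $|\eta|\ge1/c_0$ and $\vartheta(|\eta|)\le c_0$, then
$$U(\eta)=\theta(\eta)+\sqrt{8/\beta}\;W(\eta)+O_q(\Lambda),\qquad \Lambda=|\eta|^{-1}+\vartheta(|\eta|)^2+m^{-1/2}.$$
\end{proposition}
\begin{proof}
Write $\vartheta$ for $\vartheta(|\eta|)$, and recall that $|y|\le\vartheta$ and $\nu/m\le\vartheta^2$. If no $\eta$ meets the hypotheses, any coupling will do. Let $k_0=2\lfloor m/4\rfloor$.

\emph{Step 1: a priori bounds.} Deleting the first $k-1$ rows and columns of $\calJ$ leaves chG$\beta$E$(m_k,n_k)$, where $(m_1,n_1)=(m,n)$ and $(m_{k+1},n_{k+1})=(n_k,m_k-1)$. For $k\le k_0+2$ we have $m_k\asymp n_k\asymp m$, both are $m+O(k+\nu)$, and $|n_k-m_k|\le\nu+1$. Since $a_k\sim\chi_{\beta n_k}$,
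$$A_k^{\pm1}=1+O_q\big(m^{-1/2}+(k+\nu)/m\big).$$
The function $G_k$ is $\sqrt{m/m_k}$ times the function $G$ of the smaller ensemble, evaluated at $\eta\sqrt{m_k/m}$. Apply Proposition \ref{p:local} and \eqref{heta} to that ensemble, and use $|g-1|\le|\theta|$, which follows from \eqref{quad}. This gives the bound below for $G_k$, and then \eqref{cf} gives it for $1/G_k$:
\begin{equation}\label{apriori}
G_k^{\pm1}=1+O_q(\varepsilon_k),\qquad \varepsilon_k=|\eta|^{-1/2}+\vartheta+k/m,\qquad k\le k_0+1 .
\end{equation}

\emph{Step 2: linearization.} Let $v_k=-\log G_k$ and $\zeta_k=ye^{v_{k+1}}/A_k$. Then $\Re\zeta_k\ge0$, and \eqref{cf} reads
$$v_k=\log A_k-v_{k+1}+\log(1+\zeta_k).$$
We use the elementary bounds
\begin{align*}
|\log(1+\zeta)-\zeta+\zeta^2/2|&\le|\zeta|^3 &&(\Re\zeta\ge0),\\
|e^v-1-v|&\lesssim|e^v-1|\,|e^{-v}-1| &&(|\Im v|\le\pi/4).
\end{align*}
By \eqref{apriori} and H\"older's inequality they give, for $k\le k_0$,
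$$v_k=(y-1)v_{k+1}+\log A_k+y-y^2/2+O_q\big(|y|(\Lambda+k/m)\big).$$
Now $|1-y|\le e^{-c|y|}$, so $\sum_k k^a|1-y|^{k-1}\lesssim|y|^{-a-1}$ for $a=0,1$, and $|1-y|^{k_0}\lesssim e^{-c'|\eta|}$. Iterating, and using $(y-y^2/2)/(2-y)=y/2$, we get
\begin{equation}\label{lin}
v_1=\frac y2+\sum_{k\le k_0}(y-1)^{k-1}\log A_k+O_q(\Lambda).
\end{equation}

\emph{Step 3: the mean of the sum.} We have $\E\log A_k=\log(n_k/m)+O(1/m)$, and these errors contribute $O(1/|\eta|)$. The indices $2j-1$ and $2j$ together contribute $(1-y)^{2j-2}$ times
$$\log\frac{n-j+1}{m-j}+y\log\frac{m-j}m=\frac dm+O\Big(\frac{1+j|y|}m+\frac{\nu(j+\nu)}{m^2}\Big).$$
So the mean of the sum in \eqref{lin} is $\frac{d}{my(2-y)}+O(\Lambda)=\frac d{2\eta}+O(\Lambda)$.

\emph{Step 4: the fluctuation.} Under the quantile coupling, $(\chi_b^2-b)/\sqrt{2b}$ differs from a standard Gaussian by $O_q(b^{-1/2})$; see, e.g., \cite{Bob}. Couple $(-1)^{k-1}A_k$ in this way with $\xi_k=\sqrt m\,\big(B(\frac km)-B(\frac{k-1}m)\big)$, for $k\le k_0$. This does not involve $\eta$. Then
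$$\log A_k-\E\log A_k=(-1)^{k-1}\sqrt{2/(\beta m)}\;\xi_k+\xi_k',$$
where the $\xi_k'$ are independent, centered, and $O_q\big(m^{-1}+(k+\nu)m^{-3/2}\big)$. By the Marcinkiewicz--Zygmund inequality, their contribution to \eqref{lin} is
$$O_q\big((m|\eta|)^{-1/2}+|\eta|^{-3/2}+\nu/m\big)=O_q(\Lambda).$$
The $\xi_k$ contribute $\sqrt{2/\beta}\int_0^{k_0/m}(1-y)^{\lfloor mu\rfloor}dB(u)$. By It\^o's isometry, this is $\sqrt{2/\beta}\,W(\eta)$ up to an error $O_q(|y||\eta|^{-1/2}+e^{-c'|\eta|})$.

Altogether $v_1=\theta/2+\sqrt{2/\beta}\,W+O_q(\Lambda)$. Finally, $U=2\sinh v_1=2v_1+O_q(\varepsilon_1^2)$ and $\varepsilon_1^2\lesssim\Lambda$.
\end{proof}

We use this coupling from now on. Define
$$X_0(t)=\sqrt{8/\beta}\;e^{t/2}W(e^t),\qquad X_1(t)=\sqrt{8/\beta}\;e^{3t/2}W'(e^t).$$
Since $\E W(\eta)W(\eta')=1/(\eta+\eta')$, these processes are stationary, with correlation functions $\sech(t/2)$ and $\sech^3(t/2)$. They are holomorphic for $|\Im t|<\pi/2$.

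\section{Zeros on a single block}\label{s:blocks}

We treat $F_0$ and $F_1$ together and drop the index $i$ from $F_i,X_i,P_i$. \emph{For $i=1$, $\delta$ is to be read as $0$ in this section.} Put
$$P_0(t)=\frac{e^t}m+de^{-t}-\delta,\qquad P_1=P_0',\qquad M(t)=\frac{e^t}m+\nu e^{-t}+|\delta|,\qquad\rho(t)=e^{t/2}M(t).$$
Proposition \ref{p:gauss} says that $e^{t/2}F\approx X+e^{t/2}P$, so the noise dominates where $\rho$ is small. This happens on the \emph{window} $[t_-,t_+]$, where
$$t_-=2\log(1+\nu),\qquad t_+=t_+(\delta)=-2\log(|\delta|+m^{-1/3}).$$
The window may be empty, and its length is $T$. For integers $j\ge0$ let $\omega_j=\exp(-\frac12\operatorname{dist}(j,\{t_-,t_+\}))$. Comparing each term of $\rho$ with the definition of $t_\pm$ gives
\begin{equation}\label{rho}
\rho(j)\le3\omega_j\ \text{ in the window},\qquad \rho(j)\gtrsim1/\omega_j\ \text{ outside it}.
\end{equation}

Write $h_j=h(e^j)$, and fix a large constant $H=H(\beta)$. The implied constants in this section do not depend on $H$. Let $j_0$ be the least integer with $h_{j_0}\ge H$, and $j_1$ the least integer with $e^{j_1}\ge m\sqrt{2n}$. Then $j_0\ge\log H$ and $h_{j_0}\le e^2H$. The sequence $h_j$ grows geometrically until it passes $p/2$, and by \eqref{h} only $O(\log p)$ indices $j<j_1$ remain after that. So for fixed $c>0$ and $j'\ge j_0$,
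\begin{equation}\label{sum}
\sum_{j'\le j<j_1}h_j^{-c}\lesssim h_{j'}^{-c}+p^{-c}\log p,\qquad \sum_j\omega_j^c\lesssim1 .
\end{equation}

The \emph{blocks} are the intervals $I_j=(j,j+1]$, $j_0\le j<j_1$. Let $\Omega_j$ be the complex $\frac14$-neighbourhood of $I_j$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\lesssim h_j^{-q}$ for every $q$. A block is of \emph{type A} if $M(j)\le e^{-3j/8}$, and of \emph{type B} otherwise. By \eqref{rho}, blocks meeting the window are of type A. By \eqref{heta}, blocks of type A have $h_j\asymp e^j$.

\begin{lemma}\label{l:approx}
The following bounds hold w.o.p.

\textup{(i)} On a block of type A, $\sup_{\Omega_j}|e^{t/2}(F-P)-X|\le e^{-j/8}$.

\textup{(ii)} On a block of type B, $\sup_{\Omega_j}|F-P|\lesssim h_j^{-1/16}M(j)$.
\end{lemma}
\begin{proof}
The exponential maps the $\frac34$-neighbourhood of $I_j$ into $\Sigma$. By Cauchy's formula, a pointwise $L^q$ bound there for a holomorphic function gives the same bound for the supremum of the function, and of its derivative, on the $\frac12$-neighbourhood.

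(i) Here $e^j/m$ and $\vartheta(e^j)$ are at most $e^{-3j/8}$, so $e^{j/2}\Lambda\lesssim e^{-3j/16}$. Apply Proposition \ref{p:gauss} and Markov's inequality.

(ii) By Proposition \ref{p:local}, w.o.p.\ $|G/g-1|\le h_j^{-7/16}\le\frac12$ on the $\frac12$-neighbourhood. By \eqref{quad}, $|g|+1/|g|\lesssim1+|\theta|$. Thus $|U-\theta|\lesssim h_j^{-7/16}(1+M(j))$ there, and a derivative bound on $\Omega_j$ follows. It remains to see that $1+M(j)\lesssim h_j^{3/8}M(j)$. This is clear if $M(j)\ge1$. Otherwise it follows from \eqref{heta} and $M(j)>e^{-3j/8}$.
\end{proof}

Call a block \emph{regular} if its closure avoids $t_\pm$ and one of the three terms of $M$ is at least four times each of the others throughout the block. On a regular block $|P|\ge M/3$. The ratio of two non-zero terms of $M$ lies in $[\frac14,4]$ only on an interval of bounded length. So all but $O(1)$ blocks are regular.

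Let $N_j$ be the number of zeros of $F$ in $I_j$, and $Z_j$ the number of zeros of $X$ in $I_j\cap[t_-,t_+]$.

\begin{lemma}\label{l:block}
\textup{(i)} For every block, $\|N_j\|_q+\|Z_j\|_q\lesssim1$.

\textup{(ii)} For a regular block outside the window, $\Prob(N_j\ne0)\lesssim\omega_j+h_j^{-1}$.

\textup{(iii)} For a regular block inside the window, $\Prob(N_j\ne Z_j)\lesssim\omega_j^{1/2}+h_j^{-1/16}$.
\end{lemma}
\begin{proof}
(i) We use three facts. First, by Jensen's formula (map $\Omega_j$ onto a disc), a holomorphic $f$ has at most
\begin{equation}\label{jensen}
C\log\big(2\sup\nolimits_{\Omega_j}|f|\,\big/\sup\nolimits_{I_j}|f|\big)
\end{equation}
zeros in $I_j$. Second, the values of $X$ at finitely many distinct points have a bounded joint density. So for every deterministic $D$ and every $q$,
\begin{equation}\label{ball}
\Prob\big(\sup\nolimits_{I_j}|X+D|\le u\big)\lesssim u^q .
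\end{equation}
Third, $\sup_{I_j}|P|\asymp\sup_{\Omega_j}|P|\asymp M(j)$, since all norms on the span of $1,e^{t},e^{-t}$ are equivalent.

The bound for $Z_j$ follows from \eqref{jensen} and \eqref{ball}. For $N_j$ we may restrict to an event that holds w.o.p., by \eqref{crude} and the Cauchy--Schwarz inequality. On a block of type B, Lemma \ref{l:approx}(ii) and \eqref{jensen} then give $N_j\lesssim1$.

On a block of type A let $Y=X+e^{t/2}P$. By \eqref{ball}, w.o.p.\ $\sup_{I_j}|Y|\ge2e^{-j/8}$. The third fact gives $\sup_{\Omega_j}|Y|\lesssim\sup_{\Omega_j}|X|+\sup_{I_j}|Y|$. So Lemma \ref{l:approx}(i) and \eqref{jensen} yield
$$N_j\lesssim\log\big(2+\sup\nolimits_{\Omega_j}|X|\,\big/\sup\nolimits_{I_j}|Y|\big).$$
The right side has bounded moments by \eqref{ball}.

(ii) On a block of type B, $N_j=0$ w.o.p., because $|P|\ge M/3$. On a block of type A, w.o.p.\ a zero of $F$ forces $1+\sup_{I_j}|X|\gtrsim\rho(j)$. By \eqref{rho} and Markov's inequality, this has probability $\lesssim\omega_j$.

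(iii) Let $u=\omega_j+e^{-j/8}$ and $f=e^{t/2}F-X$. By \eqref{rho} and Lemma \ref{l:approx}(i), w.o.p.\ $|f|+|f'|\lesssim u$ on $\bar I_j$. Suppose that $N_j\ne Z_j$. Then for some $\sigma\in[0,1]$, the function $X+\sigma f$ has a zero at an endpoint or a multiple zero in $I_j$. In the first case $|X|\lesssim u$ at an endpoint, which has probability $\lesssim u$.

In the second case $|X|+|X'|\lesssim u$ at some point. Outside an event of probability $\lesssim u$, we have $|X'|+|X''|\le u^{-1/4}$ on $I_j$. Then $|X|+|X'|\lesssim u^{3/4}$ at some point of a fixed grid of mesh $u$. Since $(X(t),X'(t))$ has a bounded density, this has probability $\lesssim u^{-1}u^{3/2}$.
\end{proof}

\section{The number of purely imaginary eigenvalues}

Let $\mathcal Z_i[a,b]$ be the number of zeros of $X_i$ in $[a,b]$, which is $0$ if $b<a$.

\begin{theorem}\label{th:main}
Let $\beta>0$ and $q\ge1$. There is $C=C(\beta,q)$ such that for all $m,n\ge1$ and $l>0$, under the coupling of Proposition \ref{p:gauss},

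\textup{(i)} $\big\|L-\mathcal Z_0[t_-,t_+(\delta)]\big\|_q\le C$;

\textup{(ii)} $\big\|\calE-\mathcal Z_1[t_-,t_+(0)]\big\|_q\le C$.
\end{theorem}

\begin{remarks}
1. The coupling does not depend on $l$.

2. The comparison is made block by block, so it also locates the eigenvalues. For fixed $\nu$ and $l=\sqrt{\beta m}$, the purely imaginary eigenvalues have moduli between $m^{-1/2}$ and $m^{1/6}$, apart from $O_q(1)$ of them. On the logarithmic scale they fill this range with mean density $1/(2\pi)$, up to a bounded total error.
\end{remarks}

\begin{proof}
By Lemma \ref{l:block} and H\"older's inequality, every regular block satisfies
$$\|N_j-Z_j\|_q\lesssim\big(\omega_j^{1/2}+h_j^{-1/16}\big)^{1/(2q)} .$$
These bounds have a bounded sum by \eqref{sum}. Each of the $O(1)$ other blocks contributes $O_q(1)$.

On $(-\infty,j_0]$, the function $F$ has $O_q(H^2)$ zeros by \eqref{crude}. A point $t\ge3$ of the window has $\vartheta(e^t)\le1$, so $h(e^t)\ge e^t/2$. Hence the window meets $(-\infty,j_0]$ in an interval of bounded length, on which $X$ has $O_q(1)$ zeros.

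The half-line $(j_1,\infty)$ misses the window. We have $\sum s_j^2=\frac m\beta\sum a_k^2\sim\frac m\beta\chi^2_{\beta mn}$. So $\max s_j\le e^{j_1}$ except with probability $e^{-cmn}$. On this event $G'<0$ on $(e^{j_1},\infty)$ by \eqref{spec}, and $F$ has at most one zero in $(j_1,\infty)$. On the complement it has at most $2N$.
\end{proof}

Let $T_0$ denote the value of $T$ at $\delta=0$.

\begin{corollary}\label{c:moments}
For fixed $\beta>0$, uniformly in $m,n,l$,
$$\E L=\frac T{2\pi}+O(1),\qquad \operatorname{Var}L=\frac1\pi\Big(1-\frac2\pi\Big)T+O(1+\sqrt T),\qquad \E\,\calE=\frac{\sqrt3\,T_0}{2\pi}+O(1).$$
After centering and division by the standard deviation, $L$ converges in law to a standard Gaussian as $T\to\infty$, and so does $\calE$ as $T_0\to\infty$.
\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, it is enough to prove this for $\mathcal Z_0$ and $\mathcal Z_1$. Rice's formula gives the densities of zeros $\frac1\pi\sqrt{1/4}$ and $\frac1\pi\sqrt{3/4}$.

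Up to a positive factor, $X_0(t)$ has the law of the power series $\sum_{k\ge0}\xi_kx^k$, with i.i.d.\ standard Gaussian $\xi_k$, at $x=\tanh(t/2)$. For the number of real zeros of this series in $[-x,x]$, the variance is $2(1-2/\pi)$ times the mean, plus $O(1)$ \cite{MS}.

Finally, for a smooth stationary Gaussian process whose correlation function is in the Schwartz class, the number of zeros in $[0,T]$ is asymptotically normal, with variance asymptotic to a positive multiple of $T$ \cite[Proposition 1.11 and Theorem 1.21]{AL}.
\end{proof}

\begin{theorem}\label{th:window}
Fix $\beta>0$. Let $m\to\infty$ with $(n-m)m^{-1/3}\to a\in\mathbb R\setminus\{0\}$ and $\delta m^{1/3}\to b\in\mathbb R$. Then $L$ converges in law to the number of zeros on $(0,\infty)$ of
\begin{equation}\label{limit}
\sqrt{8/\beta}\;W(s)+s+\frac as-b ,
\end{equation}
and this number is almost surely finite.
\end{theorem}
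\begin{proof}
At $\eta=m^{2/3}s$ we have $m^{1/3}\Lambda\lesssim m^{-1/6}$, locally uniformly in $s$. By Proposition \ref{p:gauss} and Brownian scaling, $m^{1/3}(U(m^{2/3}s)-\delta)$ converges in law to \eqref{limit}, locally uniformly in the interior of $\Sigma$. Almost surely the limit has no multiple real zero (by the grid argument in Lemma \ref{l:block}(iii)) and does not vanish at a given point. So the number of zeros with $|\log s|\le S$ converges in law for each $S$. Finiteness follows from Fatou's lemma, since $\E L=O(1)$.

It remains to exclude zeros with $|\log s|>S$. With probability tending to one there are none with $\eta\le\nu/2$. For $a>0$ this follows from Lemma \ref{l:chi}. For $a<0$ it follows from $G(\eta)\ge m\eta^{-1}\sum_{j>p}w_j$, because $m\nu^{-1}\sum_{j>p}w_j\to1$ in probability. There are none with $\eta>\kappa m$, because $G\le m/\eta$.

For large $S$, the remaining blocks are regular and outside the window. They have $h_j\gtrsim\nu$ by \eqref{h}. By Lemma \ref{l:block}(ii) and \eqref{sum}, they contain a zero with probability $O(e^{-S/2})+o(1)$.
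\end{proof}

\section{The probability of no purely imaginary eigenvalues}

\begin{theorem}\label{th:none}
Fix $\beta>0$. Uniformly over $m\le n$ and over $l>0$ with $\delta\le m^{-1/3}$,
$$\log\Prob(L=0)=-\frac3{16}\,T+o(T)\qquad\text{as }T\to\infty .$$
In particular, $\Prob(L=0)=m^{-1/8+o(1)}$ if $n-m\ge0$ is fixed and $l=\sqrt{\beta m}$.
\end{theorem}

\begin{remarks}
1. For $m>n$ the size $N$ is odd, so $L\ge1$.

2. The hypothesis on $\delta$ allows every $l\le\sqrt{\beta m}$.
\end{remarks}

\begin{proof}
Since $F_0(t)\to+\infty$ as $t\to+\infty$, the event $L=0$ is the event that $F_0>0$ on $\mathbb R$. Fix a small $\varepsilon>0$ and let $I=[t_-+\varepsilon T,\,t_+-\varepsilon T]$.

\emph{Step 1: the interval $I$.} By \cite{FTZ}, the Gaussian power series has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a constant times $\epsilon^{3/8}$, as $\epsilon\downarrow0$. In the variable $t$, this says that
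\begin{equation}\label{pers}
\log\Prob(X_0>0\text{ on }I)=-\tfrac3{16}|I|+O(1).
\end{equation}
The function $\phi(t)=C\varepsilon\int_I\sech(\frac{t-s}2)\,ds$ exceeds $\varepsilon$ on $I$ if $C$ is a large enough constant. Its squared Cameron--Martin norm is $O(\varepsilon^2T)$. By the Cameron--Martin formula and H\"older's inequality, for every measurable set $\mathcal A$,
$$\Prob(X_0+\phi\in\mathcal A)\le\Prob(X_0\in\mathcal A)^{1-\varepsilon}e^{O(\varepsilon T)} .$$
So \eqref{pers} remains true with the level $0$ replaced by $\pm\varepsilon$, up to an error $O(\varepsilon T)$.

For large $T$, the blocks meeting $I$ cover it and are of type A. They have $j\ge\varepsilon T-1$ and $\omega_j\lesssim e^{-\varepsilon T/2}$. Use \eqref{rho} and Lemma \ref{l:approx}(i) with $q=1/\varepsilon$. They show that $|e^{t/2}F_0-X_0|<\varepsilon$ on $I$, except with probability $C_\varepsilon e^{-T}$. Therefore, for large $T$,
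\begin{equation}\label{inner}
\log\Prob(F_0>0\text{ on }I)=-\tfrac3{16}T+O(\varepsilon T).
\end{equation}
This proves the upper bound.

\emph{Step 2: positive correlation.} By \eqref{cf}, each $F_0(t)$ is increasing in $a_1,a_3,\dots$ and decreasing in $a_2,a_4,\dots$. These entries are independent, so Harris' inequality \cite{Har} applies to the events that $F_0>0$ on a given set. Also $F_0>0$ on $(j_1,\infty)$, because $G\le m/\eta$ and $\kappa<2$. Hence
\begin{equation}\label{harris}
\Prob(L=0)\ge\Prob(F_0>0\text{ on }I)\;\Prob\big(F_0>0\text{ on }(-\infty,j_0]\big)\prod_{I_j\not\subset I}\pi_j ,
\end{equation}
where $\pi_j=\Prob(F_0>0\text{ on }I_j)$.

By \eqref{h}, $e^{j_0}\le C\sqrt{1+\nu}$, with $C$ depending on $H$. By Lemma \ref{l:chi}, the second factor in \eqref{harris} is at least $\Prob(\chi^2_{\beta(\nu+1)}>2\beta C\sqrt{1+\nu})$. This is bounded below uniformly in $\nu$.

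\emph{Step 3: the remaining blocks.} We claim that
\begin{equation}\label{drift}
e^{t/2}P_0(t)\ge\rho(t)/2-1 .
\end{equation}
For $\delta\le0$ the left side equals $\rho$, since $d\ge0$. For $0<\delta\le m^{-1/3}$, use $\delta e^{t/2}\le(e^{3t/2}/m)^{1/3}\le\frac13e^{3t/2}/m+\frac23$.

On a block of type B we have $\rho\gtrsim e^{j/8}\ge H^{1/8}$. So \eqref{drift} gives $P_0\ge M/4$, and Lemma \ref{l:approx}(ii) gives $\pi_j\ge1-O(h_j^{-1})$.

On a block of type A, w.o.p.\ $e^{t/2}F_0\ge X_0+\rho/2-2$. Hence
$$\pi_j\ge\Prob(X_0>2\text{ on }[0,1])-O(h_j^{-1}).$$
The probability on the right is positive, by \eqref{pers} and a Cameron--Martin shift. If the block is outside the window, the same bound on $F_0$ and \eqref{rho} give $1-\pi_j\lesssim\omega_j+h_j^{-1}$.

With $H$ large, we conclude that $\pi_j\ge c(\beta)>0$ for every block. By \eqref{sum}, the product of the $\pi_j$ over the blocks outside the window is bounded below. The product in \eqref{harris} has at most $2\varepsilon T+O(1)$ other factors. So it is at least $e^{-O(\varepsilon T)-O(1)}$. Combine this with \eqref{inner} and let $\varepsilon\downarrow0$.
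\end{proof}

\end{document}
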